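# Between Rich and Kernel: The Cubic Regime of the Scaling Path of 2-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the infinite-width 2-layer ReLU networks that fit given data, the scaling path of Neumayer, Chizat, and Unser selects one whose weights are closest to an initialization of scale $\alpha$. It joins the rich regime ($\alpha\to0$) to the kernel regime ($\alpha\to\infty$). We ask whether anything else happens on the way, and we find a third regime. First, we determine the optimal squared distance for all datasets in a ball and all $\alpha$, up to factors that depend only on the dimension and the number of samples. It is governed by three power laws, of orders $\alpha^0$, $\alpha^{-4}$, and $\alpha^{-2}$. Second, we compute $\Gamma$-limits of the regularizer for samples with spacing $\epsilon\to0$. Throughout the range $\epsilon^{-1/2}\ll\alpha\ll\epsilon^{-1}$, the limit is the cubed $L^3$-norm of the density of neuron directions. Its minimizers place a cone of learned shape at each sample, and their predictions can lie arbitrarily far outside the interval spanned by the rich and kernel predictions.

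## 1 Introduction

An overparameterized neural network can fit a dataset in many ways, and the scale of the initial weights strongly affects which fit is obtained. This effect can be studied dynamically, by following a training algorithm, or statically, by replacing the algorithm with a variational problem. Both viewpoints have led to a picture with two regimes: sparse solutions at small scales and kernel solutions at large ones [5, 19, 20]. We show that this picture is incomplete for the static problem.

**Scaling Path.** Let $\phi(w,x)=a(v^Tx+b)^+$ with $w=(a,v,b)\in\mathbb R\times\mathbb R^d\times\mathbb R$. Let $\mu_0$ be the uniform probability measure on $\{\pm1\}\times\mathbb S^d$, which is the initialization in the experiments of [12] up to a factor $\sqrt2$. With $S_\alpha(w)=\alpha w$, the complexity measure of Neumayer, Chizat, and Unser [12] is

$$N_\alpha(f)=\inf_{\mu\in\mathcal P_2(\mathbb R^{d+2})}\Big\{W_2^2(\mu,{S_\alpha}_\#\mu_0):f=\int\phi(w,\cdot)\,d\mu(w)\Big\},$$

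where $\inf\emptyset=\infty$. For distinct points $X=(x_1,\dots,x_n)$ and labels $y\in\mathbb R^n$, the interpolating scaling path consists of the minimizers of

$$V_\alpha(X,y)=\min\{N_\alpha(f):f(x_k)=y_k,\ k=1,\dots,n\}.\tag{1}$$

These exist by [12, Lemma 3.2]. Related transport-based complexities appear in [4, 10].

**Limits of the Scaling Path.** For absolutely continuous initializations, it is shown in [12] that the path connects two known problems continuously. At $\alpha=0$, one obtains total-variation regularization in the Radon domain, which has solutions with finitely many neurons [13, 14, 15]. As $\alpha\to\infty$, one obtains interpolation with the neural tangent kernel (NTK) [9]. That analysis does not describe the solutions in between. For diagonal linear networks, the analogous penalty is explicit and passes directly from $\ell^1$ to $\ell^2$ [20]. It is natural to ask whether ReLU networks also have a single transition.

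**A Third Regime.** They do not. Take two samples at distance $g\le1$ whose labels differ by $\Delta$. We show that separating them costs, up to constants,

$$\Theta_\alpha(\Delta,g)=\min\Big\{\frac\Delta g,\max\Big\{\frac{\Delta^3}{\alpha^4g^3},\frac{\Delta^2}{\alpha^2g}\Big\}\Big\}=\begin{cases}\Delta/g,&\alpha^2\le\Delta/g,\\ \Delta^3/(\alpha^4g^3),&\Delta/g\le\alpha^2\le\Delta/g^2,\\ \Delta^2/(\alpha^2g),&\Delta/g^2\le\alpha^2.\end{cases}\tag{2}$$

For a bounded number of samples, no configuration produces a further power law (Theorem 2.4).

The middle range is long when $g$ is small. To find the networks selected there, we take $x_k=\epsilon z_k$ and let $\epsilon\to0$. Our main result, Theorem 3.5, states that for $\epsilon^{-1/2}\ll\alpha\ll\epsilon^{-1}$ the normalized complexity $\Gamma$-converges to

$$\int_{\mathbb S^{d-1}}\big(m_+(\omega)^3+m_-(\omega)^3\big)\,d\omega,$$

minimized over the representations of the network. Here, $m_\pm(\omega)$ is the total weight of the positive or negative neurons with direction $\omega$, whatever their biases. We call this the *cubic regime*. The name refers to the exponent and not to cubic splines.

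The exponent has a simple origin. Too few of the initial hyperplanes pass between the samples, so others must be brought in. Collecting weight $m$ in a given direction requires moves of length proportional to $m$, at a cost proportional to $m\cdot m^2$. The weights barely move relative to their size, since $V_\alpha/\alpha^2\to0$, and yet the network is far from its linearization.

Penalties of type $L^p$ on neuron weights have been proposed as design choices in [3, 17]. Ours is a mixed norm, $L^3$ in the direction and total variation in the bias, and it results from the Euclidean distance to the initialization alone. For kernels, $\epsilon\to0$ is known as the flat limit [6, 11, 16]. Our limit at the kernel end is the one expected from that theory and from the similarity of the NTK to the Laplace kernel [7]. Our limit at the rich end is the representation cost of [13, 15]. To our knowledge, the law (2), the cubic regime, and its crossover to the kernel regime are new.

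**Outline.** In Section 2, we prove the three-term law by duality. The $\Gamma$-limits are computed in Section 3. In Section 4, we describe their minimizers and solve an example explicitly. Section 5 concludes.

## 2 Complexity of Finite Datasets

Throughout, the $x_k$ are distinct, $\|x_k\|\le1/2$, and $\alpha>0$. In this section, $c,C>0$ are constants that depend only on $d$ and may change from line to line.

We write $d\omega$ for the uniform probability measure on $\mathbb S^{d-1}$ and set $\langle t\rangle=\sqrt{1+t^2}$. In the coordinates $w(a,\omega,t)=(a,\omega/\langle t\rangle,-t/\langle t\rangle)$, we have

$$\int\varphi\,d\mu_0=\frac\rho2\sum_{a=\pm1}\iint\varphi(w(a,\omega,t))\,\langle t\rangle^{-d-1}dt\,d\omega,\qquad\rho=\Big(\int_{\mathbb R}\langle t\rangle^{-d-1}dt\Big)^{-1}.\tag{3}$$

### 2.1 Dual Formulation

For $p\in\mathbb R^n$, let

$$G_p(v,b)=\sum_kp_k(v^Tx_k+b)^+,\qquad\Phi_p(w)=aG_p(v,b),\qquad H_p(\omega,t)=G_p(\omega,-t).$$

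The gain of a neuron and its average are

$$E_p(w)=\sup_{w'}\big\{\Phi_p(w')-\Phi_p(w)-\|w'-w\|^2\big\}\ge0,\qquad\Psi(p)=\int E_p\,d\mu_0.$$

The next lemma is an instance of a duality that is standard in distributionally robust optimization [1].

**Lemma 2.1 (Duality).** *The function $V_\alpha(X,\cdot)$ is finite and convex, and*

$$V_\alpha(X,y)=\sup_{p\in\mathbb R^n}\big\{p^Ty-\alpha^2\Psi(p)\big\}.\tag{4}$$

*Proof.* If the projections $\omega^Tx_k$ are distinct, then the slope of $H_p(\omega,\cdot)$ jumps by $p_k$ at $\omega^Tx_k$. Hence, $\Phi_p=0$ only for $p=0$. The vectors $(\phi(w,x_k))_k$ therefore form a symmetric cone that spans $\mathbb R^n$, which gives finiteness. Convexity is inherited from $W_2^2$.

It remains to compute the conjugate. By 2-homogeneity, it equals

$$\alpha^2\sup_\pi\int\big(\Phi_p(w')-\|w'-w\|^2\big)\,d\pi(w,w'),$$

where $\pi$ has finite second moments and first marginal $\mu_0$. Since $\int\Phi_p\,d\mu_0=0$, this is at most $\alpha^2\Psi(p)$. For the converse, send $w$ to the best of the first $j$ points of a dense sequence, and use monotone convergence as $j\to\infty$. ∎

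### 2.2 Properties of the Dual Functional

We compare $\Psi$ with $\theta(s,g)=\min\{s^2g,(sg)^{3/2}\}$.

**Lemma 2.2 (Localization).** *Suppose that $\|x_k-\bar x\|\le\epsilon\le1$ for all $k$, where $\|\bar x\|\le1/2$. Let $\sum_kp_k=0$ and $\|p\|_1\le s\le1/(4\epsilon)$. Set $r=\min\{s,\sqrt{s\epsilon}\}$ and $\ell=\max\{r,\epsilon\}$. The following holds for $w\in\operatorname{supp}\mu_0$.*

i) *The supremum in $E_p(w)$ can be restricted to $\|w'-w\|\le5r$, and $E_p(w)\le25r^2$.*

ii) *If $|v^T\bar x+b|>9\ell$, then $E_p(w)\le2r^2\ell^2$.*

*In particular, $\Psi(p)\le Cr^2\ell=C\theta(s,\epsilon)$.*

*Proof.* Note that $s\epsilon=r\ell\le r$. The function $G_p$ is $2s$-Lipschitz. Since $\sum_kp_k=0$, it also satisfies $|G_p(v,b)|\le s\epsilon\|v\|$. With $\delta=\|w'-w\|$, we get

$$|\Phi_p(w')-\Phi_p(w)|\le\min\{2s\delta,s\epsilon(2+\delta)\}+s\epsilon\delta(1+\delta)\le2r^2+3r\delta+\delta^2/4.$$

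The right-hand side is at most $\delta^2$ for $\delta\ge5r$ and at most $25r^2$ otherwise. This proves i).

In case ii), all the numbers $v'^Tx_k+b'$ with $\delta\le5r$ have the same sign. On this ball, $G_p$ is thus either zero or equal to $v'^T\sum_kp_k(x_k-\bar x)$. Hence, $|\Phi_p(w')-\Phi_p(w)|\le2r\ell\delta+\delta^2/4$, which gives ii). The last claim follows because the slab $|v^T\bar x+b|\le9\ell$ has $\mu_0$-measure at most $C\ell$. ∎

**Lemma 2.3 (Separated subsets).** *Let $\emptyset\ne S\subset\{1,\dots,n\}$. Let $g$ be the distance from $\{x_k\}_{k\in S}$ to the other samples, with $g=1$ if there are none. Set $s=|\sum_{k\in S}p_k|/n$ and $h=cg/n^2\le1$. Then $\Psi(p)\ge c\,\theta(s,h)$, and $\Psi(p)=\infty$ if $sh>10$.*

*Proof.* By a union bound, the directions $\omega$ with $|\omega^T(x_j-x_k)|\ge h$ for all $j\in S$ and $k\notin S$ have measure at least $1/2$. Fix such an $\omega$, sort the projections, and group those from $S$ into maximal runs.

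The sum of the $p_k$ over a run is the difference of the slopes of $H_p(\omega,\cdot)$ on the two adjacent gaps. These gaps have length at least $h$, and each is adjacent to only one run. The slope to the right of all projections is zero. Hence, $\sum_{k\in S}p_k$ is a signed sum of at most $n$ such slopes. Consequently, there is a closed interval $I\subset[-2,2]$ of length $h$ on which $H_p(\omega,\cdot)$ is affine with slope of modulus at least $s$.

Let $t_1,t_2\in I$ and $|t|\le3$. By changing only the biases, we move the offset of the neuron $w(1,\omega,t)$ to the $t_i$ with the larger value of $H_p$, and that of $w(-1,\omega,t)$ to the other one. Since $1\le\langle t\rangle\le4$, this gives

$$\sum_{a=\pm1}E_p(w(a,\omega,t))\ge\frac s4|t_1-t_2|-(t-t_1)^2-(t-t_2)^2.\tag{5}$$

If $s\le h$, we take any $t=t_1$ in the left half of $I$ and $t_2=t+s/8$. The right-hand side is then $s^2/64$.

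If $h<s\le10/h$, we take $t_1=\min I$, $t_2=t_1+h/16$, and any $t\in[t_1,t_1+\sqrt{sh}/16]$. The right-hand side is then at least $sh/128$. In both cases, integration with (3) gives the claim.

If $sh>10$, then $|H_p(\omega,t)|>5$ at an endpoint $t$ of $I$. For the appropriate sign $a$, the point $\bar w=w(a,\omega,t)$ satisfies $\Phi_p(\bar w)>2=\|\bar w\|^2$. Large multiples of $\bar w$ show that $E_p\equiv\infty$. ∎

### 2.3 The Three-Term Law

**Theorem 2.4.** *For all $X$, $y$, and $\alpha$, it holds that $c\Lambda\le V_\alpha(X,y)\le Cn^{12}\Lambda$, where*

$$\Lambda=\max\Big\{\max_k\Theta_\alpha(|y_k|,1),\ \max_{j\ne k}\Theta_\alpha\big(|y_j-y_k|,\|x_j-x_k\|\big)\Big\}.$$

*Proof.* We use two facts that follow directly from (2). For $\Delta>0$, the number $s_*=\Theta_\alpha(\Delta,g)/\Delta$ is the largest $s\le1/g$ with $\alpha^2\theta(s,g)\le s\Delta$. Also, $\Theta_\alpha(\lambda\Delta,g/\lambda')\le(\lambda\lambda')^3\Theta_\alpha(\Delta,g)$ for $\lambda,\lambda'\ge1$.

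For the lower bound, consider a pair with $\Delta=y_j-y_k>0$ and $g=\|x_j-x_k\|$. Take $p=\eta s_*(e_j-e_k)$ with $\eta\le1/8$. Lemma 2.2, applied to these two points, gives $\Psi(p)\le C\eta^{3/2}\theta(s_*,g)$. By (4),

$$V_\alpha(X,y)\ge(\eta-C\eta^{3/2})\,\Theta_\alpha(\Delta,g),$$

and it suffices to choose $\eta$ small. For a single point, take $p=\pm se_k$ with $s\le1/8$. Then $|\Phi_p(w')-\Phi_p(w)|\le2s(2\delta+\delta^2)$ with $\delta=\|w'-w\|$. Hence, $\Psi(p)\le Cs^2=C\theta(s,1)$, and the same argument applies.

For the upper bound, let $S$, $g$, and $h$ be as in Lemma 2.3, and let $\Delta\in\mathbb R$. That lemma and the two facts give

$$V_\alpha(X,\Delta\mathbf 1_S)\le\sup_{0\le s\le10/h}\big\{n|\Delta|s-c\alpha^2\theta(s,h)\big\}\le C\Theta_\alpha(n|\Delta|,h)\le Cn^9\Theta_\alpha(|\Delta|,g).$$

Now take a Euclidean minimum spanning tree of $X$, rooted at $x_1$. Removing an edge $e$ cuts off a set $S_e$ from the root. By minimality, the distance from $S_e$ to the other samples is the length of $e$. If $\Delta_e$ is the increment of the labels along $e$, then

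$$y=y_1\mathbf 1+\sum_e\Delta_e\mathbf 1_{S_e}.$$

This sum has $n$ terms. By convexity, $V_\alpha(X,y)$ is at most the largest value of $V_\alpha(X,\cdot)$ at $n$ times one of them, which is at most $Cn^{12}\Lambda$. ∎

**Remark 2.5.** For $X=\epsilon Z$ with fixed $Z$ and fixed nonconstant labels, the normalized value $(1+\alpha^2)V_\alpha$ of [12] is of order $\epsilon^{-1}$ at both ends of the path. At $\alpha^2=1/\epsilon$, it is of order $\epsilon^{-2}$. This is consistent with the peak in the discretized experiment of [12, Table 2], where the value rises from 75 to 773 and then falls to 279.

**Remark 2.6.** The cubic term also arises from label noise, with no rescaling of the inputs. Let $d=1$, with independent uniform $x_k$ and independent random signs $y_k$. With probability tending to one, the gaps $g_k$ between consecutive samples satisfy $\sum_k1/g_k\le n^2\log^2n$, and some gap shorter than $n^{-2}\log n$ separates opposite labels.

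The bias derivatives alone show that the NTK matrix $K$ satisfies $p^TKp\ge c\int_{-1}^1|\partial_tH_p(1,t)|^2dt$. Summation by parts then bounds the linearized cost $\alpha^{-2}y^TK^{-1}y$ by $C\alpha^{-2}n^2\log^2n$. For $\alpha=n^\beta$ with $1<\beta<2$, Theorem 2.4 gives $V_\alpha\ge c\alpha^{-4}n^6/\log^3n$, which is larger by a power of $n$.

## 3 Passing From the Rich to the Kernel Regime

We now fix distinct points $Z=(z_1,\dots,z_n)$ in $\mathbb R^d$ with $n\ge2$. We set $X=\epsilon Z$ and view a network $f$ through $F(z)=f(\epsilon z)$. All limits are taken along sequences $\epsilon\to0$ with $\alpha=\alpha(\epsilon)$. An important role is played by

$$\gamma=\rho\alpha^2\epsilon^2/2.$$

By (3), this is the initial weight of the neurons of each sign near the data, per unit offset in the variable $z$.

**Limit Functionals.** Let $\sigma_\tau(s)=(s-\tau)^+-(-\tau)^+$, extended continuously by $\sigma_\infty(s)=0$ and $\sigma_{-\infty}(s)=s$. Consider the representations

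$$F(z)=F(0)+\sum_{a=\pm1}a\int\sigma_\tau(\omega^Tz)\,d\nu_a(\omega,\tau)\tag{6}$$

by finite positive measures $\nu_a$ on $\mathbb S^{d-1}\times[-\infty,\infty]$. We define

$$\mathcal J_1(F)=\inf\sum_a\int d\nu_a,\qquad\mathcal J_3(F)=\inf\sum_a\int m_a(\omega)^3\,d\omega.$$

The second infimum runs over the representations for which the first marginal of $\nu_a$ has a density $m_a$ with respect to $d\omega$.

Next, consider the representations

$$F(z)=F(0)+\sum_{a=\pm1}a\int\!\!\int_0^{\omega^Tz}D_a(\omega,\tau)\,d\tau\,d\omega,\qquad D_a\in L^2(\mathbb S^{d-1}\times\mathbb R).$$

For $\gamma\in(0,\infty)$, we define

$$\mathcal K_\gamma(F)=\inf\Big\{\sum_a\|D_a\|_{L^2}^2:\ \tau\mapsto D_a(\omega,\tau)+\gamma\tau\text{ is nondecreasing for }a=\pm1\text{ and a.e. }\omega\Big\}.$$

Dropping the constraint defines $\mathcal K_\infty$. Thus, $\mathcal K_\infty$ is a squared Hilbert seminorm, and $\mathcal K_\gamma$ adds a one-sided curvature bound on the ridge profiles.

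We equip $C(\mathbb R^d)$ with locally uniform convergence. If $\mathcal J$ is any of these convex functionals, then its infimum is attained when finite, and

$$\{F:\mathcal J(F)\le L,\ |F(0)|\le L\}\text{ is compact.}\tag{7}$$

Indeed, these functions are uniformly Lipschitz or uniformly $1/2$-Hölder. Bounded sequences of measures $\nu_a$, densities $m_a\in L^3$, or profiles $D_a\in L^2$ have weakly convergent subsequences. The representations and constraints pass to the limit, and the costs are lower-semicontinuous. We write $\mathcal J(Z,y)$ for the minimum of $\mathcal J$ under the constraints $F(z_k)=y_k$.

Let $Q=\{q\in\mathbb R^n:\sum_kq_k=0\}$. For $q\in Q$, set

$$P_q(\omega,\tau)=\sum_kq_k(\omega^Tz_k-\tau)^+,\qquad M_{q,a}(\omega)=\max_\tau aP_q(\omega,\tau).$$

The function $P_q(\omega,\cdot)$ is zero to the right of all projections and constant to their left. Hence, $M_{q,a}\ge0$, and the maximum is attained at a projection.

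**Lemma 3.1 (Conjugates).** *The conjugates of $\mathcal J_3(Z,\cdot)$, $\mathcal K_\infty(Z,\cdot)$, and $\mathcal K_\gamma(Z,\cdot)$ are infinite outside $Q$. On $Q$, they are*

$$\mathcal J_3^*(q)=\frac2{3\sqrt3}\sum_a\int M_{q,a}^{3/2}\,d\omega,\qquad\mathcal K_\infty^*(q)=\frac12\iint|\partial_\tau P_q|^2\,d\tau\,d\omega,$$

$$\mathcal K_\gamma^*(q)=\sum_a\iint\sup_{\tau'}\big\{\gamma a\big(P_q(\omega,\tau')-P_q(\omega,\tau)\big)-\gamma^2(\tau'-\tau)^2\big\}\,d\tau\,d\omega.\tag{8}$$

*Proof.* The first claim holds because constants are free. For $q\in Q$, the representation (6) gives

$$\sum_kq_kF(z_k)=\sum_a\int aP_q\,d\nu_a\le\sum_a\int M_{q,a}m_a\,d\omega\le\sum_a\int\Big(m_a^3+\frac2{3\sqrt3}M_{q,a}^{3/2}\Big)d\omega.\tag{9}$$

Equality holds exactly when

$$m_a=\sqrt{M_{q,a}/3}\quad\text{and}\quad\nu_a\text{ is concentrated on }\{aP_q=M_{q,a}\}.\tag{10}$$

This is achieved by placing the mass in direction $\omega$ at the first maximizing projection. The formula for $\mathcal J_3^*$ follows.

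For the second representation, we have $\sum_kq_kF(z_k)=-\sum_aa\iint D_a\,\partial_\tau P_q$. Without the constraint, the unique optimal choice is $D_a=-a\,\partial_\tau P_q/2$, which gives $\mathcal K^*_\infty$.

For finite $\gamma$, we use the one-dimensional identity between the quadratic transport cost from Lebesgue measure and an $L^2$-distance of distribution functions; see [8] for its periodic form. Fix $a$ and $\omega$, and write $P=aP_q(\omega,\cdot)$ and $D=D_a(\omega,\cdot)$. The function $U(\tau)=\tau+D(\tau)/\gamma$ is nondecreasing, and it is unbounded in both directions since $D\in L^2$. With its generalized inverse $T$, we have almost everywhere

$$\chi(s,\tau):=\mathbf 1_{s<U(\tau)}-\mathbf 1_{s<\tau}=\mathbf 1_{T(s)<\tau}-\mathbf 1_{s<\tau}.$$

We integrate $\chi P'(\tau)$ and the nonnegative function $2(s-\tau)\chi$ in both orders. This yields

$$-\int DP'\,d\tau=\gamma\int\big(P(T(s))-P(s)\big)\,ds,\qquad\int D^2\,d\tau=\gamma^2\int(T(s)-s)^2\,ds.$$

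Hence, the conjugate is at most the right-hand side of (8).

Conversely, let $T(\tau)$ be the smallest maximizer $\tau'$ in (8). It is measurable in $(\omega,\tau)$, and adding the optimality inequalities at two points shows that it is nondecreasing in $\tau$. It equals $\tau$ outside a bounded interval that does not depend on $\omega$. Its generalized inverse therefore defines an admissible $D_a$, which attains (8). ∎

**Lemma 3.2 (Dependence on $\gamma$).** *The values $\mathcal J_3(Z,y)$ and $\mathcal K_\gamma(Z,y)$, $\gamma\in(0,\infty]$, are finite. They equal the values of their dual problems, which have maximizers. Further,*

$$\lim_{\gamma\to0}12\gamma\,\mathcal K_\gamma(Z,y)=\mathcal J_3(Z,y),\qquad\lim_{\gamma\to\gamma_*}\mathcal K_\gamma(Z,y)=\mathcal K_{\gamma_*}(Z,y)\quad\text{for }\gamma_*\in(0,\infty].$$

*Proof.* Substitute $\tau'=\tau+\xi/\gamma$ in (8). Only $|\xi|\le\|q\|_1$ matters. For $\gamma$ bounded away from zero, the integrand is thus uniformly bounded and has uniformly bounded support. It is continuous in $\gamma$ and tends almost everywhere to $|\partial_\tau P_q|^2/4$ as $\gamma\to\infty$. Hence, $\mathcal K_\gamma^*\to\mathcal K_{\gamma_*}^*$ pointwise on $Q$.

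For $\gamma\to0$, we substitute $\tau=\xi/\sqrt\gamma$ instead and get

$$\gamma^{-1/2}\mathcal K^*_\gamma(q)=\sum_a\iint\sup_{\tau'}\big\{aP_q(\omega,\tau')-aP_q(\omega,\xi/\sqrt\gamma)-(\sqrt\gamma\,\tau'-\xi)^2\big\}\,d\xi\,d\omega.$$

Again, the integrand is uniformly bounded with uniformly bounded support. For $\xi>0$, it tends to $(M_{q,a}(\omega)-\xi^2)^+$. Since $P_q(\omega,\tau)-P_q(\omega,-\infty)=P_q(-\omega,-\tau)$, it tends to $(M_{q,a}(-\omega)-\xi^2)^+$ for $\xi<0$. Thus,

$$\gamma^{-1/2}\mathcal K^*_\gamma(q)\to\frac43\sum_a\int M_{q,a}^{3/2}\,d\omega=\sqrt{12}\,\mathcal J_3^*(q).\tag{11}$$

By (8), we have $\mathcal K_\gamma^*(\lambda q)=\lambda^2\mathcal K^*_{\gamma/\lambda}(q)$ for $\lambda>0$. The conjugate of $12\gamma\mathcal K_\gamma(Z,\cdot)$ is therefore $(12\gamma)^{-1}\mathcal K^*_{12\gamma^2}$, which tends pointwise to $\mathcal J_3^*$.

For $q\ne0$, the function $P_q(\omega,\cdot)$ is nonconstant for almost every $\omega$. Hence, $\mathcal J_3^*$ and $\mathcal K^*_\infty$ grow superlinearly on $Q$, and so does $\mathcal K^*_\gamma$ by (11) and the scaling identity. The dual problems thus have finite maxima. These equal the primal values, which are convex in $y$ and lower-semicontinuous by (7).

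Finally, pointwise convergence of finite convex functions on $Q$ is locally uniform. Since the limits are superlinear, the dual maximizers stay bounded, and the dual values converge. ∎

**Rich Regime.** At small scales, the initialization can be ignored.

**Proposition 3.3.** *If $\alpha^2\epsilon\to0$, then $\frac\epsilon2V_\alpha(\epsilon Z,y)\to\mathcal J_1(Z,y)<\infty$.*

*Proof.* Finiteness follows from that of $\mathcal J_3(Z,y)$. Let $V_0$ be the value of (1) at $\alpha=0$. The triangle inequality for $W_2$ gives $|\sqrt{V_\alpha}-\sqrt{V_0}|\le\sqrt2\alpha=o(\epsilon^{-1/2})$, so it suffices to treat $V_0$.

For $v\ne0$, we have $\phi(w,\epsilon z)-\phi(w,0)=\epsilon a\|v\|\sigma_\tau(\omega^Tz)$ with $\omega=v/\|v\|$ and $\tau=-b/(\epsilon\|v\|)$. Neurons with $v=0$ are constant. As $2|a|\|v\|\le\|w\|^2$, we get $\frac\epsilon2V_0\ge\mathcal J_1(Z,y)$.

Conversely, take an optimal representation (6) and clip $\tau$ to $[-R,R]$, where $R=\max_k\|z_k\|$. This does not change the values on $Z$. We have

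$$a\,\sigma_\tau(\omega^Tz)=\epsilon^{-1}\langle\epsilon\tau\rangle\,\phi(w(a,\omega,\epsilon\tau),\epsilon z)-a(-\tau)^+,$$

and the neurons $(\pm1,0,1)$ produce constants. By 2-homogeneity, a mixture of neurons from $\operatorname{supp}\mu_0$ with total weight $m$ is realized by a probability measure with second moment $2m$. Hence, $V_0\le2\epsilon^{-1}\langle\epsilon R\rangle\mathcal J_1(Z,y)+O(1)$. ∎

**Cubic and Kernel Regimes.** Once $\alpha^2\epsilon$ is large, only the motion of the biases matters. We set

$$r=\frac1{\alpha^2\epsilon},\qquad\ell=\max\{r,\epsilon\},\qquad s_0=\frac{r\ell}\epsilon=\alpha^2r^2\ell=\max\Big\{\frac1{\alpha^4\epsilon^3},\frac1{\alpha^2\epsilon}\Big\}.$$

**Proposition 3.4.** *There is a constant $C=C(Z,y)$ such that, whenever $\ell$ is small enough,*

$$\Big|V_\alpha(\epsilon Z,y)-\frac\epsilon\gamma\mathcal K_\gamma(Z,y)\Big|\le Cs_0\sqrt\ell.$$

*Proof.* In this proof, constants may depend on $Z$ and $y$. For $p\in Q$, define

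$$B_p(a,\omega,t)=\sup_{t'}\big\{aH_p(\omega,t')-aH_p(\omega,t)-(t'-t)^2\big\},\qquad\Psi_0(p)=\frac\rho2\sum_a\iint B_p\,dt\,d\omega.$$

Since $H_p(\omega,\epsilon\tau)=\epsilon P_p(\omega,\tau)$, formula (8) gives $\alpha^2\Psi_0(\epsilon q/\gamma)=(\epsilon/\gamma)\mathcal K_\gamma^*(q)$. Hence,

$$\frac\epsilon\gamma\mathcal K_\gamma(Z,y)=\sup_{p\in Q}\big\{p^Ty-\alpha^2\Psi_0(p)\big\}.\tag{12}$$

We compare (4) and (12) in three steps.

*Step 1: Size of the multipliers.* In both suprema, it suffices to consider $p$ with nonnegative objective. Lemma 2.3 for singletons gives $\Psi(p)\ge c\,\theta(\|p\|_1,\epsilon)$. The same bound holds for $\Psi_0$. Indeed, (5) holds for $B_p$ and every $t\in\mathbb R$, so the restriction $sh\le10$ is not needed in the argument that follows it.

In both problems, we thus have $\alpha^2\theta(\|p\|_1,\epsilon)\le C\|p\|_1$, which implies $\|p\|_1\le Cs_0$. In (4), we also get $\Psi(p)\le Cs_0/\alpha^2=Cr^2\ell$. Lemma 2.3 with $S=\{1,\dots,n\}$ then shows that $\bar p=\sum_kp_k$ satisfies

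$$|\bar p|\le Cr\sqrt\ell.\tag{13}$$

*Step 2: Comparison on $Q$.* Let $p\in Q$ with $\|p\|_1\le Cs_0$. Since $s_0\epsilon=r\ell$ is small, Lemma 2.2 applies with $\bar x=0$. Its parameters are comparable to the present $r$ and $\ell$, because $\min\{s_0,\sqrt{s_0\epsilon}\}=r$.

Likewise, $|H_p(\omega,t')-H_p(\omega,t)|\le Cs_0\min\{|t'-t|,\epsilon\}$. Hence, only $|t'-t|\le Cr$ matters in $B_p$, and the increment of $H_p$ is then $O(r^2)$. For $|t|>C\ell$, it follows that $B_p=0$ and $E_p(w(a,\omega,t))\le Cr^2\ell^2$.

Now let $|t|\le C\ell$, $w=w(a,\omega,t)$, and $\|w'-w\|\le Cr$. The function $G_p$ is $Cs_0\epsilon$-Lipschitz in $v$ and bounded by $Cs_0\epsilon\|v\|$. Resetting $(a',v')$ to $(a,v)$ therefore changes $\Phi_p(w')$ by at most $Cs_0\epsilon r=Cr^2\ell$, and it does not increase $\|w'-w\|$. Using $\langle t\rangle=1+O(\ell^2)$, we obtain

$$E_p(w)=\sup_{|t'-t|\le Cr}\Big\{\frac{aH_p(\omega,t')-aH_p(\omega,t)}{\langle t\rangle}-\frac{(t'-t)^2}{\langle t\rangle^2}\Big\}+O(r^2\ell)=B_p(a,\omega,t)+O(r^2\ell).$$

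Integration with (3) gives $\Psi(p)=\Psi_0(p)+O(r^2\ell^2)$. As $\alpha^2r^2\ell^2=s_0\ell$, this proves the required lower bound on $V_\alpha$.

*Step 3: Removal of $\bar p$.* Let $p$ have nonnegative objective in (4), and set $p'=p-\bar pe_1\in Q$. Then $\|p'\|_1\le Cs_0$. For $|t|\le C\ell$, we test $E_p$ with the move that is optimal for $p'$. It has length at most $Cr$, so $E_p\ge E_{p'}-C|\bar p|r$. For $|t|>C\ell$, we use $E_p\ge0\ge E_{p'}-Cr^2\ell^2$. By (13) and Step 2,

$$\Psi(p)\ge\Psi(p')-C|\bar p|r\ell-Cr^2\ell^2\ge\Psi_0(p')-Cr^2\ell^{3/2}.$$

Further, $|p^Ty-p'^Ty|\le Cr\sqrt\ell\le Cs_0\sqrt\ell$. The objective of (4) at $p$ thus exceeds that of (12) at $p'$ by at most $Cs_0\sqrt\ell$. This proves the upper bound. ∎

**Implications for the Networks.** We now pass from optimal values to functions. We refer to [2] for $\Gamma$-convergence.

**Theorem 3.5.** *Let $\epsilon\to0$, and suppose that one row of the following table applies.*

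| Regime | Condition | Normalization $\kappa$ | Limit $\mathcal J$ |
|---|---|---|---|
| rich | $\alpha^2\epsilon\to0$ | $2/\epsilon$ | $\mathcal J_1$ |
| cubic | $\alpha^2\epsilon\to\infty$ and $\alpha\epsilon\to0$ | $1/(3\rho^2\alpha^4\epsilon^3)$ | $\mathcal J_3$ |
| crossover | $\rho\alpha^2\epsilon^2/2\to\gamma_*\in(0,\infty)$ | $2/(\rho\alpha^2\epsilon)$ | $\mathcal K_{\gamma_*}$ |
| kernel | $\alpha\epsilon\to\infty$ | $2/(\rho\alpha^2\epsilon)$ | $\mathcal K_\infty$ |

*Then the functionals $J_\epsilon(F)=N_\alpha(F(\cdot/\epsilon))/\kappa$ $\Gamma$-converge to $\mathcal J$ on $C(\mathbb R^d)$, and $V_\alpha(\epsilon Z,y)/\kappa\to\mathcal J(Z,y)$. If $f_\epsilon$ solves (1) for $X=\epsilon Z$, then the sequence $F_\epsilon=f_\epsilon(\epsilon\,\cdot)$ is relatively compact. Each of its accumulation points minimizes $\mathcal J$ among the interpolants of $(Z,y)$.*

*Proof.* The normalization equals $\epsilon/(12\gamma^2)$ in the second row and $\epsilon/\gamma$ in the last two. In these three rows, $\kappa$ is comparable to $s_0$, and $\ell\to0$. The convergence of the values therefore follows from Propositions 3.3 and 3.4 and Lemma 3.2. By convexity, it is locally uniform in $y$.

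Next, we prove equicontinuity. Let $J_\epsilon(F)\le L$, and take distinct $z,z'$ of norm at most $1/(2\epsilon)$. Set $\delta=\|z-z'\|$ and $\Delta=|F(z)-F(z')|$. Theorem 2.4 for two points gives $\Theta_\alpha(\Delta,\epsilon\delta)\le CL\kappa$. In every row, we have $\kappa\le C\min\{1/\epsilon,s_0\}$.

If the minimum in (2) is attained by its first term, it follows that $\Delta\le CL\delta$. Otherwise, both $\Delta^3/(\alpha^4\epsilon^3\delta^3)$ and $\Delta^2/(\alpha^2\epsilon\delta)$ are at most $CLs_0$, so that $\Delta^3\le CL\delta^3$ or $\Delta^2\le CL\delta$. In all cases,

$$|F(z)-F(z')|\le C_L\big(\|z-z'\|+\|z-z'\|^{1/2}\big).\tag{14}$$

Let $Z_j$ be increasing finite sets that contain $0$ and have dense union. For the $\liminf$ inequality, let $\tilde F_\epsilon\to F$ with $L=\liminf J_\epsilon(\tilde F_\epsilon)<\infty$. The convergence of the values gives $\mathcal J(Z_j,F|_{Z_j})\le L$ for every $j$. By (7), the corresponding minimizers have an accumulation point with $\mathcal J\le L$. It agrees with $F$ on a dense set, so $\mathcal J(F)\le L$.

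For the $\limsup$ inequality, let $\mathcal J(F)<\infty$. For each $j$ and all small $\epsilon$, some function agrees with $F$ on $Z_j$ and satisfies $J_\epsilon\le\mathcal J(F)+1/j$. We let $j\to\infty$ sufficiently slowly as $\epsilon\to0$. By (14), the resulting sequence converges to $F$.

Finally, the $F_\epsilon$ have bounded $J_\epsilon$ and a fixed value at $z_1$. They are relatively compact by (14) and the Arzelà–Ascoli theorem. Their accumulation points are minimizers by the $\liminf$ inequality and the convergence of the values. ∎

**Remark 3.6.** Since $\Gamma$-convergence is stable under continuous perturbations, the analogous conclusions hold for the penalized problems $\min_F\sum_kL(F(z_k),y_k)+\lambda J_\epsilon(F)$. Here, $\lambda>0$ is fixed, and the losses $L(\cdot,y_k)$ are continuous and coercive.

## 4 Comparison of the Three Regimes

The rich problem has a solution with finitely many neurons. The other two regimes place a cone at each sample. In the kernel regime the cones are round, while in the cubic regime their shapes are learned.

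**Proposition 4.1 (Form of the solutions).**

i) *Let $q$ maximize $q^Ty-\mathcal J_3^*(q)$ over $Q$. A representation (6) of an interpolant is optimal for $\mathcal J_3(Z,y)$ if and only if (10) holds. If $y$ is not constant, then $m_++m_->0$ almost everywhere. One minimizer has the form*

$$F(z)=c_0+\sum_{k=1}^n\int\beta_k(\omega)\big(\omega^T(z-z_k)\big)^+d\omega,\qquad\beta_k\in L^\infty(\mathbb S^{d-1}).$$

ii) *The minimizer for $\mathcal K_\infty(Z,y)$ is unique. It has the form $F(z)=c_0+\sum_kc_k\|z-z_k\|$ with $\sum_{k=1}^nc_k=0$.*

*Proof.* i) By Lemma 3.2, optimality is equivalent to equality in (9), hence to (10). If $y$ is not constant, then the optimal value is positive and $q\ne0$. Thus, $M_{q,1}+M_{q,-1}>0$ whenever the projections are distinct.

To obtain the stated form, we modify an optimal $\nu_a$ in each direction. Mass between two consecutive projections is split between them with barycentric weights. Mass outside their range is moved to the nearest one. This preserves $m_a$ and changes $F|_Z$ only by a constant, which we subtract.

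ii) Let $q$ be a dual maximizer for $\mathcal K_\infty(Z,y)$. Optimality forces $D_a=-a\,\partial_\tau P_q/2$, so $F(z)=c_0-\int P_q(\omega,\omega^Tz)\,d\omega$. The integral of $(\omega^T(z_k-z))^+$ is a fixed multiple of $\|z-z_k\|$. ∎

The following example shows that the middle of the path can learn a function that both ends miss.

**Theorem 4.2.** *Let $1\le d'<d$ and $Z=\{0,\pm e_1,\dots,\pm e_{d'}\}$, with labels given by the target $z\mapsto\|z\|$. Let $F_\epsilon$ be as in Theorem 3.5.*

i) *In the rich regime, $F_\epsilon(z)\to0$ for every $z$ orthogonal to $e_1,\dots,e_{d'}$.*

ii) *In the cubic regime, $F_\epsilon$ converges locally uniformly to*

$$F_3(z)=\frac{\mathbb E[W|\xi^Tz|]}{\mathbb E[W|\xi_1|]},\qquad\xi\sim\mathcal N(0,I_d),\quad W^2=\sqrt{\frac\pi2}\,\frac1{d'}\sum_{k\le d'}|\xi_k|.$$

*This function satisfies $|F_3(z)-\|z\||\le2\|z\|/\sqrt{d'}$ for all $z\in\mathbb R^d$.*

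iii) *In the kernel regime, $F_\epsilon$ converges locally uniformly to a bounded function.*

*Proof.* Let $q$ have the entry $1$ at each $\pm e_k$ and the entry $-2d'$ at the origin. Then

$$P_q(\omega,\tau)=\sum_{k\le d'}(|\omega_k|-|\tau|)^+\in[0,\sqrt{d'}].$$

i) Every representation (6) of an interpolant satisfies $2d'=\sum_a\int aP_q\,d\nu_a\le\sqrt{d'}\int d\nu_+$. The interpolant $z\mapsto|(e_1+\dots+e_{d'})^Tz|$ has a representation of mass $2\sqrt{d'}$. Every optimal representation therefore has $\nu_-=0$, with $\nu_+$ concentrated on $\{P_q=\sqrt{d'}\}$. On this set, $\omega$ lies in the span of $e_1,\dots,e_{d'}$. Hence, all minimizers vanish on its orthogonal complement.

ii) We have $M_{q,-1}=0$ and $M_{q,1}(\omega)=\sum_{k\le d'}|\omega_k|$. For almost every $\omega$, the latter maximum is attained only at $\tau=0$. For the multiplier $\lambda q$ with $\lambda>0$, condition (10) thus reads

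$$\nu_-=0,\qquad\nu_+=\sqrt{\lambda M_{q,1}/3}\;d\omega\otimes\delta_0.$$

With $F(0)=0$, these measures represent a positive multiple of $\sqrt\lambda F_3$. By symmetry, $F_3$ interpolates the data. For one value of $\lambda$, an interpolant therefore attains equality in (9), so $\lambda q$ is a dual maximizer. By Proposition 4.1, $F_3$ is the unique minimizer, and Theorem 3.5 gives the convergence.

For the estimate, note that $\mathbb EW^2=1$ and $\mathbb E(W-1)^2\le\mathbb E(W^2-1)^2=(\pi/2-1)/d'$. For a unit vector $z$, the Cauchy–Schwarz inequality gives

$$\big|\sqrt{\pi/2}\;\mathbb E[W|\xi^Tz|]-1\big|\le\sqrt{\tfrac\pi2\big(\tfrac\pi2-1\big)/d'}\le1/\sqrt{d'}.$$

By symmetry and Jensen's inequality, $\sqrt{\pi/2}\,\mathbb E[W|\xi_1|]=\mathbb EW^3\ge1$. Applying the displayed bound to $z$ and to $e_1$ proves the claim.

iii) The limit has the form in Proposition 4.1 ii), which is bounded because $\sum_{k=1}^nc_k=0$. ∎

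Thus, $2d'+1$ samples suffice for the cubic limit to recover the Euclidean norm on all of $\mathbb R^d$ with relative error $2/\sqrt{d'}$, independently of $d$. For the rich and kernel limits, the supremum of the relative error is at least one.

For $d'=1$, the data are three collinear points with labels $1,0,1$. The kernel limit is $1+\|z\|-\frac12(\|z-e_1\|+\|z+e_1\|)$. At the test point $Re_2$ with $R>0$, the three limiting predictions are as follows.

| Rich | Cubic | Kernel |
|---|---|---|
| $0$ | $\dfrac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}R\approx0.76R$ | $1+R-\sqrt{1+R^2}<1$ |

Choosing first $R$ large and then $\epsilon$ small, we see that the scaling path can overshoot both of its ends by an arbitrary amount.

## 5 Conclusions

For closely spaced samples, the scaling path of a 2-layer ReLU network has two transitions. Between them lies a regime with its own regularizer, which uses almost all directions and concentrates the biases. The crossover from this regime to the kernel regime is a Hilbert-space problem with a one-sided curvature constraint. The constraint expresses that one cannot remove more neurons from a location than the initialization placed there.

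At the first transition, $\alpha^2\epsilon\asymp1$, we have determined only the order of the optimal value. Our results also concern only the static problem, whose solutions differ in general from the limits of gradient flow [18, 20]. The cubic regime recruits neurons that are initially inactive on every sample, and such neurons receive no gradient. Whether a natural training algorithm reproduces this regime remains open.
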